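# The Optimal Stability of Graph Canonization on Arbitrary Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical node labels make a graph neural network (GNN) maximally expressive, but they can send similar graphs to very different inputs. Dong et al. proved that stability survives when the dataset admits a *universal* canonization, one that agrees on all common subgraphs. We remove this assumption and determine, up to absolute constants, the best stability that can be guaranteed without it. In their graph distance, every dataset of $N$ coloured graphs on $n$ nodes has a canonization that expands distances by a factor
$$O\big(\min\{N,\ n^{1/2}N^{1/4},\ n\}\big),$$
and this is optimal for all $n$ and $N$. For edit distance on graphs of maximum degree $\Delta\ge3$, the same law holds with $n\Delta$ in place of $n$. The lower bounds apply to every canonization, even one that sees the whole dataset and uses arbitrarily many labels. In particular, under every canonical form for $n$-node graphs, some single edge flip changes $\Omega(n^2)$ edges of the output.

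## 1 Introduction

Message passing GNNs are no stronger than colour refinement at telling graphs apart (Xu et al., 2019; Morris et al., 2019). Graph canonization lifts this restriction. If each node receives its label in a canonical form as a positional encoding, the network stays permutation invariant and can separate all non-isomorphic graphs.

Dong et al. (2023) asked whether such networks are also *stable*, meaning Lipschitz with respect to the distance between optimally aligned graphs. Their Lemma 2.4 exhibits instability for canonizations of the individualization-refinement type. Their main result, Theorem 3.2, gives stability under the assumption that the labels agree on every common subgraph of any two graphs in the dataset. This leaves open how stable a canonization can be on a general dataset, and whether a different algorithm could avoid the instability altogether.

On a finite dataset every invariant function has some Lipschitz constant, so both questions are quantitative. The relevant quantity is the *stretch* of a canonization, the largest factor by which it expands a distance. It is exactly the factor by which the canonization can amplify the Lipschitz constant of the underlying network.

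Let $M=n$ for the distance of Dong et al., and let $M=n\Delta$ for edit distance on graphs of maximum degree $\Delta$. Our contributions are the following.

1. Every dataset of $N$ graphs has a canonization of stretch at most $160\min\{N,\sqrt M\,N^{1/4},M\}$. This gives stable, maximally expressive GNNs with no hypothesis on the dataset.
2. The bound is optimal up to an absolute constant, in all three of its regimes.
3. In the worst case over all graphs, every canonical form is as unstable as it could be, up to a constant factor. Individualization-refinement is therefore not the cause of the instability.

### 1.1 Other Related Works

Dym, Lawrence and Siegel (2024) proved that continuous canonization is impossible for several group actions, including permutations of points in the plane. Our lower bound starts from the same topological obstruction. Continuity is vacuous on a finite set of graphs, however, and a canonical form can drift through its isomorphism class a few nodes at a time. Our bounds measure how much this freedom helps.

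Sverdlov et al. (2026) relate the regularity of a canonization to generalization bounds. For edgeless graphs with $t$ colours and labels in $[n]$, stretch is the switching cost of memoryless worker-task assignment, which Berger et al. (2022) bound by $O(\log n\log(nt))$. Blum-Smith et al. (2025) study Euclidean embeddings of orbit spaces, where the output need not be a representative of the orbit. Zhang, Cucuringu and Dong (2026) give sufficient conditions for GNN expressivity to withstand noise. To our knowledge, the optimal stretch of graph canonization has not been determined before.

The decomposition behind our upper bound is a finite version of the inequality between Urysohn width and Hausdorff content of Liokumovich et al. (2022), which extends work of Guth (2017). We prove the version we need by the separator argument of Papasoglu (2020).

## 2 Canonization and the Limits of Stability

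### 2.1 Graph Distances and Stretch

All graphs are simple and undirected, have $n\ge3$ nodes, and carry node colours. A graph is *uncoloured* if every node has colour $0$. A *labelled graph* $F$ is a graph whose node set is a subset of $\mathbb N$. Its adjacency matrix $A_F$ is indexed by $\mathbb N$. We write $c_F(i)$ for the colour of $i$, with $c_F(i)=\bot$ when $i$ is not a node. For $p\in\{1,2\}$ put
$$\delta_p(F,F')=\|A_F-A_{F'}\|_p+\#\{i:c_F(i)\ne c_{F'}(i)\},$$
where the norm is entrywise.

Let $d_p(G,H)$ be the minimum of $\delta_p$ over copies of $G$ and $H$ on $[n]=\{1,\dots,n\}$. Permuting labels preserves $\delta_p$, so $d_p$ is a metric on isomorphism classes. Its nonzero values are at least $1$. The metric $d_2$ is the one used by Dong et al., and $d_1$ is edit distance with each edge counted twice.

We treat two settings together. In both, $M=(n\Delta)^{1/p}$.

| Setting | Distance | Graphs | $M$ |
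|---|---|---|---|
| Frobenius | $p=2$ | all coloured graphs ($\Delta=n$) | $n$ |
| Edit | $p=1$ | coloured graphs of degree at most $\Delta$, where $3\le\Delta\le n$ | $n\Delta$ |

A *dataset* $\mathbb G$ is a finite set of isomorphism classes. For $N\ge2$, write
$$\Phi=\min\{N,\ \sqrt M\,N^{1/4},\ M\}.$$

**Definition 2.1 (Stretch).** A canonization $\tau$ of $\mathbb G$ chooses one labelled copy $\tau G$ of each $G\in\mathbb G$. Its stretch is
$$\operatorname{str}(\tau)=\max_{G\ne H\in\mathbb G}\frac{\delta_p(\tau G,\tau H)}{d_p(G,H)}.$$

As with a universal canonization, the choice may depend on the whole dataset and may use any labels in $\mathbb N$.

### 2.2 GNNs with an Arbitrary Canonization

A GNN $g$ whose inputs are one-hot colours and one-hot labels is a function of a labelled graph. Let $\operatorname{Lip}(g)$ be its Lipschitz constant from $\delta_p$ to the Euclidean norm. This number is a property of the network and does not involve $\tau$. The canonized network is $G\mapsto g(\tau G)$. Following Dong et al., we allow the readout $\sum_iW_ih_i$, where $h_i$ is the final representation of the node labelled $i$.

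**Lemma 2.2.** Let $\tau$ be a canonization of a dataset $\mathbb G$ with at least two graphs. For every GNN $g$ and all $G,H\in\mathbb G$,
$$\|g(\tau G)-g(\tau H)\|_2\le\operatorname{Lip}(g)\operatorname{str}(\tau)\,d_p(G,H).$$
Equality holds for some $G\neq H$ and some one-layer GNN with $\operatorname{Lip}(g)=1$. There is also a one-layer GNN with $\operatorname{Lip}(g)\le1$ whose output determines its labelled input.

The proof is in Appendix A. Every canonization thus gives maximal expressivity, and its stretch is the price in stability. The next theorem shows how large this price can be forced to be.

**Theorem 2.3.** There are absolute constants $c_0>0$ and $\Delta_0$ such that, in either setting and for every $N\ge2$, some dataset of at most $N$ graphs has no canonization of stretch less than $c_0\Phi$.

In the Frobenius setting, the dataset can consist of colourings of one fixed graph with three colours. In the edit setting with $\Delta\ge\Delta_0$, it can consist of uncoloured graphs.

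**Corollary 2.4.** Let $n\ge\Delta_0$. For every canonical form of uncoloured graphs on $[n]$, there are two graphs that differ in one edge and whose canonical forms differ in at least $c_0n^2$ edges.

Both statements are proved in Appendix B.

## 3 Optimal Canonization of a Dataset

### 3.1 Stability without Universality

**Theorem 3.1 (Main theorem).** In either setting, every dataset of at most $N$ graphs has a canonization with labels in $[n]$ and stretch at most $160\Phi$. Together with Theorem 2.3, this gives
$$\max_{2\le|\mathbb G|\le N}\ \min_\tau\ \operatorname{str}(\tau)=\Theta\big(\min\{N,\ \sqrt M\,N^{1/4},\ M\}\big),$$
with absolute implied constants.

The proof is in Appendix C. The optimal stretch is linear in $N$ up to $N=M^{2/3}$, grows as $N^{1/4}$ up to $N=M^2$, and then stops growing.

The upper bounds $O(N)$ and $O(M)$ are elementary. For the middle bound, we split the dataset into two families of parts of small diameter, with parts of the same family well separated. Each part is aligned to a reference graph. Where two parts meet, one alignment is turned into the other gradually, by transpositions. Since there are only two families, three alignments never have to be reconciled at once.

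The guarantee extends to comparisons between training graphs and unseen graphs.

**Corollary 3.2.** The canonization of Theorem 3.1 extends to all $n$-node graphs so that, for every GNN $g$, every $G\in\mathbb G$ and every $n$-node graph $H$,
$$\|g(\tau G)-g(\tau H)\|_2\le321\,\Phi\operatorname{Lip}(g)\,d_p(G,H).$$

### 3.2 Relation to the Earlier Sufficient Condition

Under its hypothesis, the proof of Theorem 3.2 of Dong et al. gives a constant independent of $n$ and $N$. Theorem 2.3 shows that such a constant is impossible for general datasets, and Theorem 3.1 gives the correct replacement.

Their Lemma 3.3 proposes a checkable condition: whether two labels are adjacent should not depend on the graph. Our hard datasets in the Frobenius setting meet this condition, since they are colourings of one graph. The condition alone therefore does not guarantee bounded stretch when distance is minimized over permutations.

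## 4 Conclusion and Discussions

We determined the best worst-case stability of graph canonization in terms of the size of the graphs and the size of the dataset. For edit distance, we also determined its dependence on the degree.

The construction is efficient once optimal pairwise alignments are supplied, but finding those is NP-hard in general. The lower bound concerns worst-case datasets and worst-case network weights. It does not exclude better behaviour on a particular dataset, or for invariant architectures that do not select a representative.

## Appendix A. Proof of Lemma 2.2

The inequality follows from the definitions.

For the other claims, use one message passing layer in which $h_i$ consists of the one-hot colour of $i$ and the sum of the one-hot labels of its neighbours. That sum is row $i$ of $A_F$. Let $X_F$ be the matrix of one-hot colours, with zero rows at absent labels. The readout can then compute any linear function of $(A_F,X_F)$.

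The output $(A_F,X_F/\sqrt2)$ determines $F$. It is $1$-Lipschitz, because $b$ colour mismatches contribute at most $b\le b^2$ to the squared distance.

Now let $F_1=\tau G$ and $F_2=\tau H$ attain the stretch. Choose a matrix $B$ of dual norm at most $1$ with $\langle B,A_{F_1}-A_{F_2}\rangle=\|A_{F_1}-A_{F_2}\|_p$. Set
$$g(F)=\langle B,A_F\rangle+\#\{i:c_F(i)\ne c_{F_2}(i)\}.$$
Up to an additive constant, $g$ is linear in $(A_F,X_F)$. It is $1$-Lipschitz, and $g(F_1)-g(F_2)=\delta_p(F_1,F_2)$. ∎

## Appendix B. Proof of Theorem 2.3 and Corollary 2.4

We encode a point $x\in\mathbb Z^2$ on one side of a bipartite expander and $-x$ on the other side. Exchanging the sides identifies $x$ with $-x$. A canonization of small stretch would have to tell the sides apart consistently, and a parity argument forbids this. Below, $\|u\|_0$ is the number of nonzero entries of $u$.

### Preliminary 1: A graph whose sides are robust

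There is an absolute $\gamma\in(0,1)$ with the following property. For every even $m_0\ge4$, some $3$-regular graph on $m_0$ nodes has all adjacency eigenvalues but one bounded in absolute value by $3(1-\gamma)$.

For large $m_0$, this follows from Friedman (2008): with probability tending to one, a random $3$-regular graph has all nontrivial eigenvalues at most $2\sqrt2+0.1$ in absolute value. For the finitely many remaining sizes, any connected non-bipartite cubic graph will do. One is obtained from $K_4$ by repeatedly replacing a node with a triangle.

Assume $n\ge8$. Put $t=\max\{1,\lfloor\Delta/8\rfloor\}$, let $m_0$ be the largest even integer with $2tm_0\le n$, and put $m=tm_0$. Then
$$3t\le\Delta\le16t,\qquad m\ge4t,\qquad m\ge n/4,\qquad mt\ge n\Delta/64.$$

Let $A_0$ be the adjacency matrix of the cubic graph above, and let $J_t$ be the $t\times t$ all-ones matrix. The *scaffold* is the graph on $[m]\times\{+,-\}$ with adjacency matrix
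$$A_0\otimes J_t\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
It is bipartite and $3t$-regular, and the exchange $\sigma$ of its two sides is an automorphism. Its second largest eigenvalue satisfies $\lambda_2\le3t(1-\gamma)$. By the standard spectral cut bound, the number of edges leaving a set $S$ of at most $m$ nodes is at least
$$(3t-\lambda_2)|S|\Big(1-\frac{|S|}{2m}\Big)\ge\gamma t|S|.$$

An injective labelling of the scaffold has a *side vector* $u\in\{-1,0,1\}^{\mathbb N}$. It equals $+1$ on the labels of the positive side, $-1$ on those of the negative side, and $0$ elsewhere.

**Lemma B.1.** If two labelled scaffolds have side vectors $u,v$ and differ in at most $e$ edges, then
$$\min\{\|u-v\|_0,\ \|u+v\|_0\}\le\frac{3e}{\gamma t}.$$

*Proof.* Split the nodes of the first copy into $X_+,X_-,X_0$ according to whether $u_iv_i$ is $1$, $-1$ or $0$. Replacing $v$ by $-v$ if necessary, assume $|X_-|\le|X_+|$, so that $|X_-|\le m$.

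A common edge $ij$ has $u_iu_j=v_iv_j=-1$, so it lies inside $X_+$ or inside $X_-$. No edge of the first copy that leaves $X_-$ or meets $X_0$ is therefore common. This gives $\gamma t|X_-|\le e$ and $3t|X_0|/2\le e$. Since the supports of $u$ and $v$ have equal size,
$$\|u-v\|_0=|X_-|+2|X_0|\le 3e/(\gamma t).\qquad∎$$

### Preliminary 2: A discrete antipodal obstruction

For positive integers $h,k$, put $D=kh$ and
$$\partial=\{x\in\mathbb Z^2:\|x\|_\infty=D\},\qquad Z=\partial\cup\big(h\mathbb Z^2\cap[-D,D]^2\big).$$
Only the boundary of this square is sampled finely. The coarse interior is what produces the exponent $1/4$.

Call $x,y\in Z$ *close* if $\|x-y\|_\infty\le h$. Call $x,y\in\partial$ a *unit step* if $\|x-y\|_1=1$. The next lemma is a discrete Borsuk–Ulam argument.

**Lemma B.2.** Let $(u_x)_{x\in Z}$ be side vectors with $u_{-x}=-u_x$ for $x\ne0$. Suppose that every close pair has a sign $\varepsilon(x,y)\in\{\pm1\}$ with
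$$\|u_x-\varepsilon(x,y)u_y\|_0<2m/3.$$
Then these signs are unique, and $\varepsilon(x,y)=-1$ for some unit step.

*Proof.* A side vector is at Hamming distance $2m$ from its negative. By the triangle inequality, the signs are unique and symmetric, and
$$\varepsilon(x,y)\,\varepsilon(y,z)\,\varepsilon(z,x)=1$$
whenever $x,y,z$ are pairwise close. In particular, the product of the signs around each $h\times h$ grid square is $1$.

Suppose all unit steps have sign $1$. The lattice points on a boundary grid segment of length $h$ are pairwise close, so that segment has sign $1$ as well. Multiply the identities for all grid squares in $[-D,D]\times[0,D]$. Interior segments cancel, and we find that the product of the signs along the horizontal axis is $1$.

On the other hand, $\varepsilon(-x,-y)=\varepsilon(x,y)$ and $\varepsilon(0,-x)=-\varepsilon(0,x)$ for nonzero $x,y$. Pair each segment of the axis with its reflection through the origin. The central pair contributes $-1$ and every other pair contributes $1$, so the product is $-1$. This is a contradiction. ∎

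### Proof of Theorem 2.3

Let $\kappa=\lceil100/\gamma\rceil$, and let $c>0$ be sufficiently small in terms of $\gamma$. Fix an integer $L$ with $1\le L\le cM$. Since $M\le n^2$, this forces $n\ge8$. Set
$$h=\min\{L,\lfloor cM/L\rfloor\},\qquad k=\lceil\kappa L/h\rceil,\qquad D=kh.$$
Then $hL\le cM$ and $\kappa L\le D\le2\kappa L$. Also $k=O(1+L^2/M)$, so for an absolute constant $C$,
$$|Z|\le(2k+1)^2+8D\le C\,(L+L^4/M^2).\tag{1}$$

In each of two cases below, we define graphs $H_x$ on $[m]$ for $x\in Z$. Form $G_x$ from the scaffold by placing $H_x$ on the positive side and $H_{-x}$ on the negative side, and adding $n-2m$ isolated nodes of colour $0$. The exchange $\sigma$ is an isomorphism from $G_{-x}$ to $G_x$.

Suppose, for a contradiction, that the dataset $\{G_x:x\in Z\}$ has a canonization $\tau$ of stretch at most $L$. Choose isomorphisms $\varphi_x:G_x\to\tau G_x$ with $\varphi_{-x}=\varphi_x\sigma$ for $x\ne0$. They give labelled scaffolds whose side vectors satisfy $u_{-x}=-u_x$ for $x\neq0$. Let $e(x,y)$ be the number of edges in which the labelled scaffolds at $x$ and $y$ differ.

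In both cases we will check that
$$e(x,y)\le20\kappa c\,n\Delta\quad\text{for close }x,y.\tag{2}$$
Since $n\Delta\le64mt$ and $c$ is small, Lemma B.1 then verifies the hypothesis of Lemma B.2. We obtain a unit step $x,y$ with sign $-1$. For this step, the minimum in Lemma B.1 is $\|u_x+u_y\|_0$. Hence the sets $S=\{u_x=1\}$ and $S'=\{u_y=-1\}$ satisfy
$$|S\,\triangle\,S'|\le\frac{3e(x,y)}{\gamma t}.\tag{3}$$

The graph $\tau G_x$ induces a copy of $H_x$ on $S$, and $\tau G_y$ induces a copy of $H_{-y}$ on $S'$. We will deduce from (3) that
$$\|x+y\|_\infty\le D.\tag{4}$$
This is the desired contradiction, because a unit step has $\|x+y\|_\infty\ge2D-1>D$.

**Part one: $p=2$, or $p=1$ and $t<1000/\gamma$.** Here $M=O(n)$, so $4D\le m$ for small $c$. Reserve two disjoint lists of $2D$ nodes in $[m]$. Let $H_x$ be edgeless, with colour $i$ on the first $D+x_i$ nodes of list $i$ for $i=1,2$, and colour $0$ elsewhere.

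Then $d_p(G_x,G_y)\le2\|x-y\|_1$, and hence
$$\delta_p(\tau G_x,\tau G_y)\le2L\|x-y\|_1.$$
For close pairs this gives $e(x,y)\le(4hL)^p\le(4cM)^p\le4c\,n\Delta$, which proves (2).

For the unit step, $e(x,y)\le(2L)^p\le2Lt$. When $p=2$, the last inequality uses $2L\le2cn\le t$. By (3), $|S\triangle S'|\le6L/\gamma$.

The graph $\tau G_x$ has $D+x_i$ nodes of colour $i$ in $S$, and $\tau G_y$ has $D-y_i$ such nodes in $S'$. The two colourings differ at no more than $2L$ labels. Therefore
$$|x_i+y_i|\le2L+6L/\gamma\le D,$$
which is (4).

**Part two: $p=1$ and $t\ge1000/\gamma$.** Put $q=\lfloor\gamma t/1000\rfloor\ge1$. On $[m]$, place $\lfloor m/(5q)\rfloor$ copies of $K_{q,q}$ and the same number of copies of $K_{q,q,q}$, all node-disjoint. The edges of $K_{q,q,q}$ split into the triangles $(a,b,a+b)$ with $a,b\in\mathbb Z_q$.

List the edges of the bipartite copies in any order. In a second list, put the edges of the tripartite copies, one triangle after another. For small $c$, each list has at least $mq/10\ge2D$ edges.

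Let $H_x$ be the uncoloured graph formed by the first $D+x_1$ edges of the first list and the first $D+x_2$ edges of the second. It has three properties:

- Its maximum degree is at most $2q$, so $G_x$ has degree at most $3t+2q\le\Delta$.
- It has $2D+x_1+x_2$ edges.
- Its largest family of edge-disjoint triangles has size exactly $\lfloor(D+x_2)/3\rfloor$.

The graphs $G_x$ and $G_y$ differ in $2\|x-y\|_1$ edges, so $\tau G_x$ and $\tau G_y$ differ in at most $2L\|x-y\|_1$ edges. Each has exactly $4D$ edges outside its scaffold. Thus
$$e(x,y)\le2L\|x-y\|_1+8D.$$
For close pairs this is at most $(4+16\kappa)cM$, which proves (2).

For the unit step, $e(x,y)\le9D$. Compare the two induced graphs on $S$ and $S'$. They differ in at most $2L$ edges inside $S\cap S'$, and each node of $S\triangle S'$ accounts for at most $2q$ further differences. By (3), the total is at most
$$2L+2q\cdot\frac{27D}{\gamma t}\le0.02D+0.054D\le D/10.$$

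One edge flip changes both the edge count and the triangle packing number by at most one. With $z=x+y$, we get $|z_1+z_2|\le D/10$ and $|z_2|\le3D/10+2$. Since $D\ge100$, this implies (4).

**Choice of $L$.** We have shown that, for every integer $1\le L\le cM$, some dataset whose size is bounded by (1) has no canonization of stretch at most $L$.

Choose $0<c_1\le c$ with $C(c_1+c_1^4)\le1$, and put $L=\lfloor c_1\Phi\rfloor$. If $L\ge1$, the dataset has at most $N$ graphs, and every canonization has stretch greater than $L\ge c_1\Phi/2$.

If $L=0$, it suffices to force stretch at least $1$. In the Frobenius setting, take two colourings of the edgeless graph that differ at one node. In the edit setting, take the uncoloured graphs with zero edges and one edge.

The theorem follows with $c_0=c_1/2$ and $\Delta_0=16000/\gamma$. ∎

### Proof of Corollary 2.4

Apply Theorem 2.3 in the edit setting with $\Delta=n$ and $N=n^4$. It gives distinct uncoloured $G,H$ with $\delta_1(\tau G,\tau H)\ge c_0n^2\,d_1(G,H)$. Join $G$ to $H$ by $d_1(G,H)/2$ edge flips. By the triangle inequality, one flip moves the canonical form by at least $2c_0n^2$ in $\delta_1$, that is, by at least $c_0n^2$ edges. ∎

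## Appendix C. Proof of Theorem 3.1 and Corollary 3.2

Write $d=d_p$ and $\delta=\delta_p$. All labelled graphs in this appendix have node set $[n]$.

### Preliminary: Splitting a family of balls in two

The following lemma adapts the argument of Papasoglu (2020).

**Lemma C.1.** Let $x_1,\dots,x_s$ be points of a metric space, with radii $r_i>0$ satisfying $\sum_ir_i^2\le R^2$. Join $i$ and $j$ when $d(x_i,x_j)\le r_i+r_j$. There is a set $W\subseteq[s]$ such that, in each connected component of $W$ and of $[s]\setminus W$, the points $x_i$ form a set of diameter at most $10R$.

*Proof.* Give a set $T$ the weight $w(T)=\sum_{i\in T}r_i$. Summing along a simple path shows that a connected set $T$ has diameter at most $2w(T)$.

Start with $W=[s]$. We maintain the property that each component of the complement of $W$ has diameter at most $10R$. If every component of $W$ has weight at most $3R$, we are done. Otherwise, since each $r_i\le R$, there is a connected $T\subseteq W$ with $3R<w(T)\le4R$. Its diameter is at most $8R$.

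Put $f(i)=\min_{j\in T}d(x_i,x_j)$ and $S_a=\{i:|f(i)-a|\le r_i\}$. Then
$$\int_0^Rw(S_a)\,da\le\sum_i2r_i^2\le2R^2,$$
so $w(S_a)\le2R$ for some $a\in(0,R]$. Replace $W$ by $W'=(W\setminus T)\cup S_a$. The weight drops by more than $R$.

An index outside $S_a$ is either *inner*, with $f(i)+r_i<a$, or *outer*, with $f(i)-r_i>a$. An inner index $i$ and an outer index $j$ are not joined, since
$$d(x_i,x_j)\ge f(j)-f(i)>r_i+r_j.$$
Each component of the complement of $W'$ is therefore entirely inner or entirely outer.

An inner component lies within $R$ of the points of $T$, so its diameter is at most $10R$. An outer component avoids both $T$ and $W\setminus T$, so it lies in a component of the complement of $W$. The property is maintained. Since the initial weight is at most $sR$, the process stops within $s$ steps. ∎

### Proof of Theorem 3.1

**Part one: the bounds $3M$ and $N$.** Any two labelled graphs on $[n]$ of degree at most $\Delta$ are at distance at most $(2n\Delta)^{1/p}+n\le3M$. Every canonization on $[n]$ thus has stretch at most $3M$.

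For the bound $N$, we use the standard minimum spanning tree argument. Take a minimum spanning tree of $(\mathbb G,d)$, label its root arbitrarily, and align each child optimally to the labelled copy of its parent. The tree path from $G$ to $H$ has fewer than $N$ edges, each of length at most $d(G,H)$. The stretch is therefore less than $N$.

It remains to achieve stretch $160\sqrt M\,N^{1/4}$.

**Part two: decomposing the dataset.** Set
$$\lambda=\tfrac13\sqrt M\,N^{-1/4},\qquad R=3\lambda\sqrt N=\sqrt M\,N^{1/4}.$$
Let $\rho$ be the shortest-path metric on the complete graph with vertex set $\mathbb G$, where the link $GH$ has length $(d(G,H)/\lambda)^p$. Put
$$\mathcal B(G)=\{H\in\mathbb G:\rho(G,H)\le1\},\qquad b(G)=|\mathcal B(G)|.$$

If $H\in\mathcal B(G)$, a shortest path from $G$ to $H$ stays in $\mathcal B(G)$, so it has fewer than $b(G)$ links. Write the $d$-lengths of these links as $\lambda a_1,\lambda a_2,\dots$. Then $\sum a_l^p\le1$, and so $\sum a_l^2\le1$. The Cauchy–Schwarz inequality gives
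$$d(G,H)\le\lambda\sqrt{b(G)}\qquad\text{for }H\in\mathcal B(G).\tag{5}$$

Scan the dataset in order of decreasing $b$, and select a graph whenever its ball is disjoint from all previously selected balls. Call the selected graphs $G_1,\dots,G_s$, and put $r_i=3\lambda\sqrt{b(G_i)}$. Disjointness gives $\sum r_i^2\le9\lambda^2N=R^2$.

By construction, each $G$ can be assigned to an index $i$ such that $\mathcal B(G)$ meets $\mathcal B(G_i)$ and $b(G)\le b(G_i)$. Three applications of (5) show that
$$d(G_i,H)\le r_i\qquad\text{for all }H\in\mathcal B(G).\tag{6}$$
Consequently, if $G$ and $H$ are assigned to $i$ and $j$ and $\rho(G,H)\le1$, then $d(G_i,G_j)\le r_i+r_j$.

Apply Lemma C.1 to the points $G_i$ and radii $r_i$. The graphs assigned to one component of $W$ form an *anchor part*. The graphs assigned to one component of its complement form a *sliding part*. By the lemma and (6):

- Every part has $d$-diameter at most $12R$.
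- Distinct parts of the same type are at $\rho$-distance greater than $1$.

**Part three: the canonization.** For each part $P$, fix a labelled copy $F_P$ of one of its members. For each $G\in P$, choose a labelled copy $\widehat G$ with $\delta(\widehat G,F_P)\le12R$.

For each sliding part $P$ and anchor part $K$, choose a permutation $\pi$ with $\delta(\pi F_P,F_K)=d(F_P,F_K)$. Fix a sequence
$$\mathrm{id}=\pi^{P,K}_0,\ \pi^{P,K}_1,\ \dots,\ \pi^{P,K}_n=\pi$$
in which each term arises from the previous one by left multiplication with a transposition or the identity.

A product of $\ell\le n$ transpositions moves at most $2\ell$ labels. It changes at most $8\ell\Delta$ adjacency entries and at most $2\ell$ colours. Using $n\le M$, we obtain, with $\ell=|i-j|$,
$$\delta\big(\pi_i^{P,K}F_P,\ \pi_j^{P,K}F_P\big)\le(8\ell\Delta)^{1/p}+2\ell\le10M(\ell/n)^{1/p}.\tag{7}$$

Let $a(G)$ be the $\rho$-distance from $G$ to the union of the anchor parts, or $\infty$ if there are none. Put
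$$i(G)=\big\lfloor n\max\{0,\,1-3a(G)\}\big\rfloor.$$
Then $i(G)=n$ on anchor parts, and $|i(G)-i(H)|\le3n\rho(G,H)+1$.

Suppose $G$ lies in a sliding part $P$ and $a(G)<1/3$. There is then a unique anchor part $K$ with $\rho(G,K)<1/3$, and we define
$$\tau G=\pi^{P,K}_{i(G)}\widehat G.$$
For all other $G$, define $\tau G=\widehat G$.

**Part four: bounding the stretch.** Fix distinct $G,H\in\mathbb G$, and write $d=d(G,H)\ge1$. If $d\ge\lambda/3$, then
$$\delta(\tau G,\tau H)\le3M\le9Md/\lambda=27Rd.$$

Suppose instead that $d<\lambda/3$, so that $\rho(G,H)\le(d/\lambda)^p<1/3$. For any sliding part $P$ and anchor part $K$, inequality (7) gives
$$\begin{aligned}
\delta\big(\pi_{i(G)}^{P,K}F_P,\ \pi_{i(H)}^{P,K}F_P\big)
&\le10M\big(3(d/\lambda)^p+1/n\big)^{1/p}\\
&\le30Md/\lambda+10\Delta^{1/p}\ \le\ 100Rd.
\end{aligned}\tag{8}$$
The last step uses $M/\lambda=3R$ and $\Delta^{1/p}\le\sqrt M\le R$. There are three cases.

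*Both graphs lie in anchor parts.* They lie in the same part, so $\delta(\tau G,\tau H)\le24R$.

*Both graphs lie in sliding parts.* They lie in the same part $P$. If $a(G)$ and $a(H)$ are both at least $1/3$, the distance is again at most $24R$.

Otherwise, exactly one anchor part $K$ is at $\rho$-distance less than $1/3$ from $\{G,H\}$, since two such parts would be at distance less than $1$ from each other. As $\pi^{P,K}_0=\mathrm{id}$, we have both $\tau G=\pi^{P,K}_{i(G)}\widehat G$ and $\tau H=\pi^{P,K}_{i(H)}\widehat H$. By (8), their distance is at most $24R+100Rd$.

*The graph $G$ lies in a sliding part $P$, and $H$ lies in an anchor part $K$.* Here $\tau G=\pi^{P,K}_{i(G)}\widehat G$ and $i(H)=n$. Also $d(F_P,F_K)\le24R+d$. Apply the triangle inequality along
$$\tau G,\quad\pi^{P,K}_{i(G)}F_P,\quad\pi^{P,K}_nF_P,\quad F_K,\quad\tau H.$$
This gives
$$\delta(\tau G,\tau H)\le12R+100Rd+(24R+d)+12R.$$

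Since $d\ge1$ and $R\ge1$, every case yields $\delta(\tau G,\tau H)\le160Rd$. The best of the three canonizations therefore has stretch at most $160\Phi$. ∎

### Proof of Corollary 3.2

For $H\notin\mathbb G$, choose a nearest graph $G^*\in\mathbb G$, and let $\tau H$ be a copy of $H$ optimally aligned to $\tau G^*$. Make these choices once for each isomorphism class. Every $G\in\mathbb G$ satisfies $d(G^*,G)\le2d(H,G)$, so
$$\delta(\tau H,\tau G)\le d(H,G^*)+160\Phi\,d(G^*,G)\le321\Phi\,d(H,G).$$
Multiplying by $\operatorname{Lip}(g)$ gives the claim. ∎
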